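\documentclass[11pt,reqno,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Question}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\bf On the Generic Nonexistence of Organized Stationary States in Kohonen's Self-Organizing Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kohonen's self-organizing map (SOM) is meant to converge to a topology-preserving representation of its input distribution. The continuum theory of Ritter and Schulten presupposes such a stationary state, but its existence for multivariate data has been open since the 1980s. We show that on rings and tori it \emph{almost never} exists. For every lattice dimension, every larger data dimension and every Gaussian neighborhood width, the densities that admit an organized stationary state form a set that is both meagre and shy (of measure zero in the sense of prevalence). For every other density and any bound on the distortion, all sufficiently large maps almost surely fail to converge to a configuration within that bound, from every initialization. This holds for the online and the batch algorithm, and for large finite samples. We also exhibit an open set of densities on which large maps remain organized forever with high probability, and hence generically never come to rest. The proofs treat the SOM as a differential equation on a graph sampled from a graphon. We show that its infinite-node limit is well-posed and is approached trajectory-wise. The limit has a continuous symmetry that no finite map has, and a box-counting argument turns this symmetry into an obstruction.
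\end{abstract}

\section{Introduction}

The self-organizing map \citep{kohonen82} is a classical method of unsupervised learning. Each unit of a lattice carries a prototype in data space. A sample selects the unit with the nearest prototype, called the \emph{winner}, and attracts the prototypes of the winner and its lattice neighbors. Training is expected to end in an \emph{organized} state, in which nearby prototypes belong to nearby units.

For a string of units and scalar data, this expectation is a theorem under suitable conditions on the density \citep{cottrell87,fort95,benaim98}. Much less is known for multivariate data, where the algorithm has no energy function \citep{erwin92}. The standard analysis is that of \citet{ritter86,ritter88}. It replaces the lattice by a continuum, takes an organized stationary state as given, and studies its magnification, stability and fluctuations. The survey of \citet[Sections 1 and 5]{cottrell98} points out that the existence of this state was never proved, although simulations suggest a stable organized limit.

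\begin{problem}[Organized stationary states]
For a typical multivariate input density, does the continuum SOM have an organized stationary state? Do large finite maps converge to an organized configuration?
\end{problem}

We answer both parts in the negative for periodic lattices with Gaussian neighborhoods. Rings are used to fit closed curves and tours \citep{fort88}, and tori are the usual way to avoid border effects. The failure occurs for \emph{almost every} density, so no assumption of smoothness or positivity can repair it.

Our approach comes from the work of \citet{yan25} on continuous-depth graph neural networks. They write systems of all sizes as equations in one function space, and compare each with a graphon limit through a stability estimate. Properties of the limit then pass to every large graph. A SOM whose neighborhood covers a fixed fraction of the lattice is also a dynamical system on a graphon-sampled graph. The property that we pass to large graphs is the \emph{absence} of equilibria. A finite periodic lattice has finitely many translations, while its limit has a continuum of them. Stationary states of the limit therefore come in continuous families, although there are as many equations as unknowns. We prove that this excess cannot survive a generic perturbation of the data.

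\paragraph{Overview of the results}
\begin{itemize}
\item \textbf{Infinite-node limit.} The continuum equation is well-posed as long as the map is organized (Theorem~\ref{thm:wp}). Finite maps of side $n$ follow it trajectory-wise, with discretization error $\mathcal O(1/n)$ (Theorem~\ref{thm:traj}).
\item \textbf{Generic nonexistence.} Outside a meagre and shy set of densities, the continuum equation has no organized stationary state, whether stable or unstable (Theorem~\ref{thm:main}).
\item \textbf{Transfer to finite maps.} For these densities, no large map settles near an organized configuration. The margin does not depend on the size, the initialization or the learning rates (Theorem~\ref{thm:finite}).
\item \textbf{Organization without convergence.} On a nonempty open set of densities, large maps started suitably stay organized forever with high probability (Theorem~\ref{thm:trap}). For almost all of these densities such runs have no limit at all.
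\end{itemize}

\subsection{Novelty and positioning to related work}

The closest rigorous results are those of \citet{fort95,fort96}. They construct grid equilibria for product densities on rectangular lattices and prove that some of them are unstable. They also show that, in two basic planar cases, there is no organized absorbing class that is reached almost surely. These results leave open whether organized equilibria exist for general data. Convergence can be proved after the winner rule is changed so that an energy exists \citep{cheng97,heskes99}. We study the original rule.

That symmetric systems typically drift along their group orbits is a known principle \citep{field80,krupa90}. It concerns generic equivariant vector fields and does not apply directly here, for two reasons. \textbf{(i)} Only the data may be perturbed, and the usual transversality hypothesis can fail for such perturbations. \textbf{(ii)} The winner is a discontinuous function of the sample, so the smoothness required by the Sard--Smale theorem is not at hand. We resolve (i) by evaluating the equations at complex points, where the Gaussian kernel detects high frequencies. We resolve (ii) by counting dimensions with Lipschitz estimates only.

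\paragraph{Additional Related Works}
The stability method for graph limits goes back to \citet{medvedev14}. Treating degenerate solutions through an enlarged, overdetermined system and rapidly oscillating perturbations follows the strategy of \citet{henry05} for boundary value problems. Identity~\eqref{eq:bargmann} below is the familiar link between the Bargmann transform and Gaussian wave packets. \citet{chazal10} used convexity to show that nearest-point maps are $\frac12$-H\"older in $L^1$ with respect to the Hausdorff distance. Lemma~\ref{lem:winner} starts from the same convexity and obtains a Lipschitz bound for embeddings. Lemma~\ref{lem:gronwall} is the ODE method of stochastic approximation \citep{benaim99}, run in a space that does not depend on $n$.

\section{Notation and Preliminary Concepts}

Let $\T:=(\R/2\pi\Z)^k$, with its flat distance $\dist$. Let $\T_n\subset\T$ be the regular lattice with $n^k$ units. We write $d_1$ for the $1$-Wasserstein distance. Constants $C$ may change from line to line and never depend on $n$. The following assumptions hold throughout.
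\begin{itemize}
\item \textbf{AS0.} The neighborhood weights are sampled from the graphon $G(u-v)$, where
\[
G(u)\propto\sum_{l\in\Z^k}\exp\bigl(-|u+2\pi l|^2/2\sigma^2\bigr),\qquad G(0)=1,
\]
and $\sigma>0$ is fixed. Thus $0<G\le1$, and all Fourier coefficients of $G$ are positive.
\item \textbf{AS1.} The data lie in a compact convex set $\Omega\subset\R^d$ with nonempty interior, and $d>k\ge1$.
\item \textbf{AS2.} The learning rates $\gamma_t\in(0,1]$ are deterministic, and $\tau_t:=\sum_{i<t}\gamma_i\to\infty$.
\end{itemize}
The condition $d>k$ is no restriction, since otherwise $\T$ does not embed in $\R^d$.

\paragraph{Function spaces}
Fix an integer $s>k/2+2$. Let $H:=H^s(\T;\R^d)\subset C^2$, with norm $\norm{\cdot}$ and inner product $(\cdot,\cdot)$. Fix any integer $r\ge0$, and let $\mathcal P$ be the open cone of strictly positive functions in $C^r(\Omega)$. Each $p\in\mathcal P$ represents the probability measure $\mu_p$ with density $p/\int p$.

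\paragraph{Negligible sets}
A Borel subset of a Banach space is \emph{shy} if some compactly supported probability measure gives measure zero to all its translates. Subsets of such sets are also called shy. Countable unions of shy sets are shy, and shy sets have empty interior \citep{hunt92}. In finite dimension, shy means Lebesgue null. ``Almost every'' density means every density outside a shy set.

\subsection{Self-Organizing Maps}

A \emph{configuration} is a map $w:\T_n\to\Omega$. The winner $c^n_w(x)$ is a minimizer of $|x-w(u)|$ over $u\in\T_n$, with ties broken by any measurable rule. Given independent samples $x_t$ from a probability measure $\mu$ on $\Omega$, the \emph{online algorithm} is
\begin{equation}\label{eq:online}
w_{t+1}(u)=w_t(u)+\gamma_t\,G\bigl(u-c^n_{w_t}(x_t)\bigr)\bigl(x_t-w_t(u)\bigr).
\end{equation}
Its mean field is $F_n(w,\mu):=N_n-m_nw$, where
\begin{equation}\label{eq:mN}
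m_n(u):=\int G\bigl(u-c^n_w(x)\bigr)\,\mu(dx),\qquad N_n(u):=\int G\bigl(u-c^n_w(x)\bigr)\,x\,\mu(dx).
\end{equation}
The \emph{batch algorithm} iterates $w\mapsto N_n/m_n$.

\begin{definition}
The \emph{distortion} of a map $w$ on $\T_n$ or on $\T$ is
\[
\dis(w):=\sup_{u\ne v}\frac{\dist(u,v)}{|w(u)-w(v)|}.
\]
The map is \emph{$K$-organized} if $\dis(w)\le K$. A map on $\T$ is \emph{organized} if $\dis(w)<\infty$.
\end{definition}

A $C^1$ map on $\T$ is organized exactly when it is an embedding. Its restrictions to all lattices $\T_n$ are then $K$-organized for a single $K$. The organized maps form an open set $\mathcal E\subset H$, on which the distortion is locally bounded.

\section{Main Results}

\subsection{The Infinite-Node Limit and Its Well-Posedness}

Almost every point of $\R^d$ has a unique nearest point in a given compact set. Hence, for $w\in\mathcal E$ and almost every $x$, the function $|x-w(\cdot)|$ has a unique minimizer $c_w(x)\in\T$. Define $m(w,p)$ and $N(w,p)$ by \eqref{eq:mN}, with $c_w$ in place of $c^n_w$ and $p(x)\,dx$ in place of $\mu$. Set
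\[
F(w,p):=N(w,p)-m(w,p)\,w,\qquad B(w,p):=N(w,p)/m(w,p).
\]
The \emph{Graphon-SOM} is the equation
\begin{equation}\label{eq:limit}
\partial_\tau w(u)=F(w,p)(u)=\int_\Omega G\bigl(u-c_w(x)\bigr)\bigl(x-w(u)\bigr)p(x)\,dx .
\end{equation}
We call $w\in\mathcal E$ a \emph{stationary state} for $p$, and $(w,p)$ a \emph{stationary pair}, if $F(w,p)=0$. This is the equilibrium condition of Ritter and Schulten. It is equivalent to $w=B(w,p)$ and is unchanged when $p$ is rescaled. It also forces $w$ to be real-analytic, so nothing is lost by working in $H$.

\begin{theorem}[Well-posedness, proof in Appendix~\ref{app:stab}]\label{thm:wp}
For $p\in\mathcal P$ and $w(0)\in\mathcal E$, equation \eqref{eq:limit} has a unique maximal solution in $C^1([0,\tau^*);\mathcal E)$. If $\tau^*<\infty$, then $\dis(w(\tau))\to\infty$ as $\tau\to\tau^*$.
\end{theorem}

\subsection{Trajectory-Wise Convergence}

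Formula \eqref{eq:online} makes sense for every $u\in\T$. If we extend $w_0$ to an element of $H$, it defines a process in $H$ whose restriction to $\T_n$ is exactly the finite SOM. The size $n$ then enters only through the choice of the winner.

\begin{theorem}[Trajectory-wise convergence, proof in Appendix~\ref{app:stab}]\label{thm:traj}
Let $\mu=\mu_p$ with $p\in\mathcal P$ and $\int p=1$, and let $w(\cdot)$ solve \eqref{eq:limit} on $[0,\tau]$. There are $C,\delta_0>0$ with the following property. If $a>0$ and $\delta:=\norm{w_0-w(0)}+1/n+a\le\delta_0$, then
\[
\max_{t:\,\tau_t\le\tau}\norm{w_t-w(\tau_t)}\le C\delta
\]
with probability at least $1-Ca^{-2}\sum_t\gamma_t^2$.
\end{theorem}

\paragraph{Discussion}
The smooth extension replaces the step functions used by \citet{yan25}, because our control of the winner requires a derivative of the map. The data may have mass arbitrarily close to points where the winner jumps.

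\subsection{Generic Nonexistence of Stationary States}

Let $\mathcal N_K$ be the set of $p\in\mathcal P$ that have a $K$-organized stationary state.

\begin{theorem}[Generic nonexistence, proof in Appendix~\ref{app:main}]\label{thm:main}
For every $K$, the set $\mathcal N_K$ is closed in $\mathcal P$, nowhere dense and shy. Consequently, outside a meagre and shy subset of $\mathcal P$, the Graphon-SOM has no organized stationary state.
\end{theorem}

\paragraph{Discussion}
The theorem holds for all $\sigma>0$, all $d>k\ge1$ and all $r\ge0$. The exceptional set can be nonempty. For a ring and a radial density on a disc, a concentric circle of the right radius is stationary. Explicit symmetric solutions of this kind are thus unrepresentative: an arbitrarily small change of the density in $C^r$ removes all organized stationary states at once.

\subsection{Transfer to Finite Maps}

\begin{theorem}[No organized limit, proof in Appendix~\ref{app:finite}]\label{thm:finite}
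Let $p\in\mathcal P\setminus\mathcal N_K$. There is $\eta>0$ such that the following holds for every $n\ge1/\eta$, every probability measure $\mu$ on $\Omega$ with $d_1(\mu,\mu_p)\le\eta$, and every initial configuration. Almost surely, the online algorithm satisfies
\begin{equation}\label{eq:nolimit}
\limsup_{t\to\infty}\ \max_{u\in\T_n}|w_t(u)-w(u)|\ge\eta\quad\text{for every $K$-organized configuration $w$.}
\end{equation}
The batch algorithm also satisfies \eqref{eq:nolimit}. Both conclusions remain true for time-varying widths $\sigma_t$, provided $|\sigma_t-\sigma|\le\eta$ for all large $t$.
\end{theorem}

\paragraph{Discussion}
By Theorem~\ref{thm:main}, almost every $p$ meets the hypothesis for all $K$ simultaneously. The measure $\mu$ may be the empirical measure of a sample from $\mu_p$. Once the sample exceeds a size that does not depend on $n$, with high probability no run of the batch algorithm terminates in a $K$-organized configuration. The last clause covers annealing to a positive final width.

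The theorem leaves two possibilities: the map keeps moving, or it converges to a highly distorted configuration. The next result shows that the first occurs on an open set of densities.

\begin{theorem}[Permanent organization, proof in Appendix~\ref{app:trap}]\label{thm:trap}
Let $d\ge2k$ and let $\sigma$ be smaller than a constant $\sigma_0(k)>0$. There are nonempty open sets $\mathcal U\subset\mathcal P$ and $\mathcal V\subset\mathcal E$, and constants $K,C,n_0$, with the following property. If $\mu=\mu_p$ with $p\in\mathcal U$, $n\ge n_0$ and $w_0\in\mathcal V$, then the online iterates are $K$-organized for all $t$ with probability at least $1-C\sum_t\gamma_t^2$.

If moreover $p$ lies in $\mathcal U\setminus\mathcal N_K$, which is open and dense in $\mathcal U$, and $n$ is large enough, then almost surely on this event the iterates do not converge.
\end{theorem}

\section{Implications and Future Work}

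\paragraph{Stopping rules}
On large periodic lattices, organization and convergence are generically incompatible. A test that waits for the prototypes to stop can reject every well-organized map. Comparing maps up to translations of the lattice is a natural alternative.

\paragraph{Scope and future directions}
The results concern periodic lattices and a final width proportional to the side of the lattice. They do not cover lattices with a border or neighborhoods that shrink to a fixed number of units. They also do not exclude convergence to folded or self-intersecting maps, whose distortion grows with $n$. The constant $\eta$ in Theorem~\ref{thm:finite} comes from compactness, and the motion may be very slow. It would be useful to quantify it, and to decide whether distorted equilibria can be stable for generic data.

\appendix

\section{Stability Analysis and Proof of Theorems \ref{thm:wp} and \ref{thm:traj}}\label{app:stab}

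In the first lemma we allow $n=\infty$, with $\T_\infty:=\T$.

\begin{lemma}[Stability of the winner]\label{lem:winner}
Let $\norm w_{C^2},\norm{\tilde w}_{C^2}\le M$ and $\dis(w)\le K$. Then, with $C=C(M,K,\Omega)$,
\[
\int_\Omega\dist\bigl(c_w(x),c^n_{\tilde w}(x)\bigr)\,dx\le C\delta,\qquad \delta:=\norm{w-\tilde w}_{C^1}+1/n .
\]
\end{lemma}

\begin{proof}
We may assume $0<\delta\le1$. Choose a minimizer $c_w(x)$ for every $x\in\R^d$ and put $f(x):=w(c_w(x))$. Then $f$ is a selection of subgradients of the convex Lipschitz function $x\mapsto\max_u\{x\cdot w(u)-|w(u)|^2/2\}$. Hence $f$ is monotone. Its derivative is a positive semidefinite measure, whose trace on a fixed ball is at most $CM$ by the divergence theorem. Therefore
\begin{equation}\label{eq:bv}
\int_\Omega|f(x+y)-f(x)|\,dx\le C|y|,\qquad y\in\R^d.
\end{equation}

Fix $x\in\Omega$, and let $v:=c^n_{\tilde w}(x)$ and $a:=w(v)-f(x)$. The gradient of $|x-\tilde w(\cdot)|^2$ vanishes at its minimum over $\T$. So its minimum over $\T_n$ is larger by at most $C/n^2$. The function $|x-\tilde w(\cdot)|^2-|x-w(\cdot)|^2$ is $C\delta$-Lipschitz. Using $\dis(w)\le K$, we obtain for all $u\in\T$
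\begin{equation}\label{eq:almostmin}
|x-w(v)|^2-|x-w(u)|^2\le\varrho\,\bigl(|w(v)-w(u)|+\delta\bigr),\qquad\varrho:=C_1\delta ,
\end{equation}
where $C_1=C_1(M,K,\Omega)$.

Suppose $a\neq0$. Put $x':=x+\varrho a/|a|$, $u:=c_w(x')$ and $b:=f(x')-f(x)$, so that $w(v)-w(u)=a-b$. Subtracting $|x'-w(v)|^2-|x'-w(u)|^2\ge0$ from \eqref{eq:almostmin} gives
\[
2(x'-x)\cdot(a-b)\le\varrho(|a|+|b|+\delta).
\]
The left side is at least $2\varrho(|a|-|b|)$. Hence $|a|\le3|b|+\delta$.

Choose a signed coordinate vector $y$ with $y\cdot b\ge|b|/\sqrt d$, and let $x'':=x+2\sqrt d\varrho y$. By monotonicity of $f$ between $x'$ and $x''$,
\[
\varrho|b|\le b\cdot(x''-x')\le\bigl(f(x'')-f(x)\bigr)\cdot(x''-x')\le(2\sqrt d+1)\varrho\,|f(x'')-f(x)|.
\]
Thus
\[
\dist(c_w(x),v)\le K|a|\le K\delta+C\sum_y|f(x+2\sqrt d\varrho y)-f(x)|,
\]
where the sum runs over the $2d$ signed coordinate vectors. This bound also holds when $a=0$. Integrate it and use \eqref{eq:bv}.
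\end{proof}

We use the lemma in the following form. If $\Psi(c,x)$ is $C^1$ in $c$, then
\begin{equation}\label{eq:test}
\Bigl|\int_\Omega\bigl[\Psi(c_w(x),x)-\Psi(c^n_{\tilde w}(x),x)\bigr]p(x)\,dx\Bigr|\le C\norm{\nabla_c\Psi}_\infty\norm p_\infty\,\delta .
\end{equation}
In particular, $m$, $N$ and $B$ are locally Lipschitz from $\mathcal E\times\mathcal P$ into \emph{every} Sobolev space. Moreover, $F(\cdot,p)$ is Lipschitz on subsets of $H$ with bounded norm and bounded distortion.

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
The Picard--Lindel\"of theorem gives a unique maximal solution. The functions $m$ and $N$ are bounded in $H^s$ independently of $w$, so $\norm{F(w,p)}\le C(1+\norm w)$. If $\tau^*<\infty$, the solution therefore has a limit in $H$ at $\tau^*$. If the distortion stayed bounded along a sequence of times tending to $\tau^*$, this limit would lie in $\mathcal E$, and the solution could be continued.
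\end{proof}

\begin{lemma}[Stability of trajectories]\label{lem:gronwall}
Let $\Phi:\mathcal D\to H$ be Lipschitz on a bounded open set $\mathcal D\subset H$, and suppose $\norm{F_n(\cdot,\mu)-\Phi}\le\delta$ on $\mathcal D$. Fix $\tau>0$. There is $C=C(\Phi,\mathcal D,\tau)$ such that, for every $a>0$, the following holds on an event of probability at least $1-Ca^{-2}\sum_t\gamma_t^2$. For every $t_0$, and every solution of $\dot w=\Phi(w)$ on $[0,\tau]$ whose $\varrho$-neighborhood lies in $\mathcal D$,
\[
\norm{w_t-w(\tau_t-\tau_{t_0})}\le C\bigl(\norm{w_{t_0}-w(0)}+\delta+a\bigr)\qquad\text{whenever }0\le\tau_t-\tau_{t_0}\le\tau,
\]
provided the right side is less than $\varrho$.
\end{lemma}

\begin{proof}
We may assume $\sup_t\gamma_t\le a$, since otherwise the probability bound is vacuous for $C\ge1$. The sums
\[
M_t:=\sum_{i<t}\bigl(w_{i+1}-w_i-\gamma_iF_n(w_i,\mu)\bigr)\mathbf 1\{w_i\in\mathcal D\}
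\]
form a martingale in $H$, with increments of norm at most $C\gamma_i$. By Doob's inequality, $\sup_t\norm{M_t}\le a$ with the stated probability.

Let $\epsilon_t$ be the error to be estimated. The exact solution satisfies the Euler recursion up to $C\gamma_i^2$ per step. So, as long as $w_{t_0},\dots,w_{t-1}\in\mathcal D$,
\[
\epsilon_t\le\epsilon_{t_0}+2a+\tau\delta+C\tau a+C\sum_{t_0\le i<t}\gamma_i\epsilon_i .
\]
The discrete Gr\"onwall inequality gives the claimed bound at time $t$. That bound implies $w_t\in\mathcal D$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Let $\mathcal D$ be a small neighborhood of the compact trajectory, so that norm and distortion are bounded on $\mathcal D$. By \eqref{eq:test}, $\norm{F_n(\cdot,\mu_p)-F(\cdot,p)}\le C/n$ there. Apply Lemma~\ref{lem:gronwall} with $t_0=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

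Call a subset of $C^r(\Omega)$ \emph{thin} if it is closed and, for some nonzero finite-dimensional subspace $E$, it meets every translate of $E$ in a Lebesgue null set. Thin sets are shy, as the uniform measure on the unit ball of $E$ shows. We will cover $\bigcup_K\mathcal N_K$ by countably many thin sets.

We work in small closed balls around a given solution. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as the ball shrinks, with all finite-dimensional spaces and frequencies held fixed.

\subsection{Response to a perturbation of the data}

Fix a stationary pair $(w_0,p_0)$, and write $m_0:=m(w_0,p_0)$ and $c_0:=c_{w_0}$. Each $w_0(u)$ is the barycenter of a positive density on $\Omega$, so it is an interior point. Hence $\Omega$ contains an open tubular neighborhood $U$ of $w_0(\T)$. On $U$ the map $c_0$ is a smooth submersion, and $c_0(w_0(v)+\xi)=v$ for all small normal vectors $\xi$ at $w_0(v)$.

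The field $F$ is linear in the density. Define
\[
R:C^r(\Omega)\to H,\quad Re:=F(w_0,e)/m_0,\qquad\mathcal C:=(\operatorname{ran}R)^\perp .
\]
For $\lambda\in\mathcal C$, define a distribution $\nu$ by $\pair\nu\phi:=(\lambda,\phi/m_0)$. Define $b:\T\to\R^d$ and $h:\T\to\R$ by
\begin{equation}\label{eq:bh}
b(v)\cdot y:=\pair\nu{G(v-\cdot)\,y}\quad(y\in\R^d),\qquad h(v):=\pair\nu{G(v-\cdot)\,w_0}.
\end{equation}
The condition $\lambda\in\mathcal C$ says that $b(c_0(x))\cdot x=h(c_0(x))$ for almost every $x\in\Omega$. By continuity this holds throughout $U$. Taking $x=w_0(v)+\xi$ gives
\begin{equation}\label{eq:coker}
h=b\cdot w_0,\qquad b=Dw_0\,\beta\quad\text{for a smooth }\beta:\T\to\R^k .
\end{equation}
The map $\lambda\mapsto\beta$ is linear and bounded into every $C^l$. It is injective, because $G$ has no vanishing Fourier coefficient.

For general $(w,\beta,p)$, define a distribution $\Lambda(w,\beta,p)$ by
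\begin{equation}\label{eq:Lambda}
\pair{\Lambda}{\phi}:=\int_\Omega\Bigl[\phi(c)\cdot Dw(c)\beta(c)-(x-w(c))\cdot D\phi(c)\beta(c)\Bigr]_{c=c_w(x)}p(x)\,dx .
\end{equation}
Let $Q:\mathcal C\to H$ be given by $(Q\lambda,\phi):=\pair{\Lambda(w_0,\beta,p_0)}\phi$. Since $\norm{Q\lambda}\le C\norm\beta_\infty$, the operator $Q$ is compact. We call $(w_0,p_0)$ \emph{degenerate} if $Q\lambda=\lambda$ for some nonzero $\lambda\in\mathcal C$.

\begin{lemma}\label{lem:diff}
Let $(w,p)$ and $(\tilde w,p+e)$ be stationary pairs near $(w_0,p_0)$, and let $\Delta:=\tilde w-w$. There is a constant $L$, depending only on $(w_0,p_0)$, such that
\begin{equation}\label{eq:diff1}
\Delta=\Delta_1+Re+o(1)\norm e_{C^r},\qquad\norm{\Delta_1}_{H^{s+1}}\le L\norm\Delta .
\end{equation}
Moreover, for $\lambda\in\mathcal C$,
\begin{equation}\label{eq:diff2}
(\lambda-Q\lambda,\Delta)=o(1)\norm\lambda\bigl(\norm\Delta+\norm e_{C^r}\bigr).
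\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_1:=B(\tilde w,p)-B(w,p)$. It satisfies the stated bound by \eqref{eq:test}. Since $F(\tilde w,p)=-F(\tilde w,e)$, we have
\[
\Delta-\Delta_1=\tilde w-B(\tilde w,p)=F(\tilde w,e)/m(\tilde w,p).
\]
Together with \eqref{eq:test}, this proves \eqref{eq:diff1}.

For \eqref{eq:diff2}, take $\norm\lambda=1$ and let $\Psi_w(c,x):=(x-w(c))\cdot Dw(c)\beta(c)$. The first-order condition for the winner gives $\Psi_w(c_w(x),x)=0$. By stationarity of $(w,p)$ and by \eqref{eq:coker},
\[
\pair\nu{m(w,p)(w-w_0)}=\pair\nu{N(w,p)-m(w,p)w_0}=\int\Psi_{w_0}(c_w(x),x)\,p\,dx .
\]
Hence every stationary pair satisfies the exact identity
\begin{equation}\label{eq:exact}
\pair\nu{m(w,p)(w-w_0)}=\int(\Psi_{w_0}-\Psi_w)(c_w(x),x)\,p\,dx .
\end{equation}
Subtract \eqref{eq:exact} for $(w,p)$ from \eqref{eq:exact} for $(\tilde w,p+e)$. Call a term negligible if it is $o(1)(\norm\Delta+\norm e_{C^r})$.

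On the left we obtain $\pair\nu{m_0\Delta}=(\lambda,\Delta)$ plus negligible terms, because $m$ is Lipschitz and $w-w_0=o(1)$. On the right, $\Psi_{w_0}-\Psi_w$ is $o(1)$ in $C^1$. By \eqref{eq:test}, changing the winner and the density in its integral is negligible. What remains is
\[
\int(\Psi_w-\Psi_{\tilde w})(c_{\tilde w}(x),x)\,(p+e)\,dx .
\]
Up to $o(1)\norm\Delta$ in the supremum norm, $\Psi_w-\Psi_{\tilde w}$ equals $\Delta\cdot Dw_0\beta-(x-w_0)\cdot D\Delta\,\beta$. This function has $C^1$ norm at most $C\norm\Delta$. By \eqref{eq:test} again, replacing $(c_{\tilde w},p+e)$ by $(c_0,p_0)$ is negligible. The result is $(Q\lambda,\Delta)$.
\end{proof}

\subsection{Nondegenerate states}

\begin{proposition}\label{prop:nondeg}
If $(w_0,p_0)$ is not degenerate, then the densities of all stationary pairs in a small closed ball around it form a thin set.
\end{proposition}

\begin{proof}
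The operator $I-Q$ is injective on $\mathcal C$ and $Q$ is compact. So there is $\alpha>0$ with $\norm{\lambda-Q\lambda}\ge\alpha\norm\lambda$ on $\mathcal C$. Fix $\epsilon\in(0,\alpha)$ with $2\epsilon+2\epsilon/(\alpha-\epsilon)\le1/2$.

The ball of radius $L$ in $H^{s+1}$ is precompact in $H$, and so is the image under $Q$ of the unit ball of $\mathcal C$. The space $\operatorname{ran}R\oplus\mathcal C$ is dense in $H$. We may therefore choose finite-dimensional spaces $E\subset C^r(\Omega)$ and $\mathcal C_0\subset\mathcal C$, with $R$ injective on $E$, such that both precompact sets lie within $\epsilon$ of $V:=RE\oplus\mathcal C_0$. Let $J:=\dim E$, and write $P_V$ for the orthogonal projection onto $V$.

\emph{Step 1: the solutions over a translate of $E$ have dimension at most $J$.}
Consider two pairs as in Lemma~\ref{lem:diff}, with $e\in E$. In a small enough ball, \eqref{eq:diff1} gives first $\norm e_{C^r}\le C\norm\Delta$, and then
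\[
\norm{\Delta-P_V\Delta}\le2\epsilon\norm\Delta .
\]
For $\lambda\in\mathcal C_0$, the vector $\lambda':=P_V(\lambda-Q\lambda)$ is within $\epsilon\norm\lambda$ of $\lambda-Q\lambda$. Hence $\norm{\lambda'}\ge(\alpha-\epsilon)\norm\lambda$. By \eqref{eq:diff2}, after shrinking the ball, $|(\lambda',\Delta)|\le2\epsilon\norm\lambda\norm\Delta$. So the vectors $\lambda'$ form a subspace $V_1\subset V$ of dimension $\dim\mathcal C_0$, and
\[
\norm{P_{V_1}\Delta}\le\frac{2\epsilon}{\alpha-\epsilon}\norm\Delta .
\]
The orthogonal complement $V_2$ of $V_1$ in $V$ has dimension $J$. The choice of $\epsilon$ yields $\norm\Delta\le2\norm{P_{V_2}\Delta}$.

Fix a translate of $E$, and let $\mathcal Z$ be the set of stationary pairs in the ball whose density lies in this translate. We have shown that $(w,p)\mapsto P_{V_2}w$ is bi-Lipschitz from $\mathcal Z$ onto a bounded subset of $V_2$. Thus every $\delta$-separated subset of $\mathcal Z$ has $\mathcal O(\delta^{-J})$ points.

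\emph{Step 2: translations account for $k$ of these dimensions.}
If $(w,p)$ is stationary, then so is $(w(\cdot+\theta),p)$ for every $\theta\in\T$. Translations are isometries of $H$, and $w_0(\cdot+\theta)\to w_0$ as $\theta\to0$. So there is $\theta_0\in(0,1)$ such that translating a pair in the half-size ball by $|\theta|\le\theta_0$ keeps it in the full ball. Since the distortion is bounded on the ball,
\[
\norm{w(\cdot+\theta)-w(\cdot+\theta')}\ge|\theta-\theta'|/C\qquad(|\theta|,|\theta'|\le\theta_0).
\]
Suppose that $M$ pairs of $\mathcal Z$ lie in the half-size ball and have $\delta$-separated densities. Their translates then contain at least $M\delta^{-k}/C$ points of $\mathcal Z$ that are $\delta$-separated. By Step 1, $M=\mathcal O(\delta^{-(J-k)})$. Applied to the translate through $p_0$, this shows $J\ge k$. In every translate, the densities in question have upper box-counting dimension at most $J-k$, so they are Lebesgue null.

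Finally, the stationary states in the ball are bounded in $H^{s+1}$, and $F$ is continuous. By compactness, the set of their densities is closed.
\end{proof}

\subsection{Degenerate states}

For $z=(w,\beta)\in\mathcal E\times H^s(\T;\R^k)$ and $p\in\mathcal P$, put
\[
\pair{\nu(z,p)}\phi:=\pair{\Lambda(w,\beta,p)}{\phi/m(w,p)} .
\]
Define $b(z,p)$ and $h(z,p)$ by \eqref{eq:bh}, with this $\nu$ and with $w$ in place of $w_0$. Call $(w,\beta,p)$ a \emph{degenerate triple} if $\beta\ne0$ and
\begin{equation}\label{eq:triple}
w=B(w,p),\qquad Dw\,\beta=b(z,p),\qquad h(z,p)=b(z,p)\cdot w .
\end{equation}
By \eqref{eq:coker}, every degenerate pair extends to a degenerate triple. We will show that the first two equations leave finitely many degrees of freedom, while the third imposes arbitrarily many conditions on $p$.

\begin{proposition}\label{prop:deg}
Let $(z_0,p_0)=(w_0,\beta_0,p_0)$ be a degenerate triple. Then the densities of all degenerate triples in a small closed ball around it form a thin set.
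\end{proposition}

\begin{proof}
\emph{Step 1: finitely many degrees of freedom.}
For a matrix $A$ of full column rank, let $A^+:=(A^\top A)^{-1}A^\top$. Near $(z_0,p_0)$ define
\[
\Theta(z,p):=\bigl(B(w,p),\ (D_uB(w,p))^+\,b(z,p)\bigr).
\]
Degenerate triples satisfy $z=\Theta(z,p)$. The integrand defining $b(z,p)(v)$ is $C^1$ in the winner and smooth in $v$. So by \eqref{eq:test}, $\Theta$ is Lipschitz into $H^{s+1}$ on a fixed ball. As in Proposition~\ref{prop:nondeg}, this makes the set of densities closed. It also provides a finite-rank orthogonal projection $P$ such that, on this ball,
\begin{equation}\label{eq:tail}
\norm{(I-P)(\Theta(\tilde z,p)-\Theta(z,p))}\le\tfrac12\norm{\tilde z-z}.
\end{equation}
Let $J:=\operatorname{rank}P+1$.

\emph{Step 2: conditions at complex points.}
The functions $m,N,b,h$ are convolutions of distributions with $G$, so they extend to entire functions on $\CC^k$. For a degenerate triple, $b\cdot N-hm$ vanishes on $\R^k$, and hence on $\CC^k$. Here and below, dot products and pairings are extended bilinearly. Completing the square in the definition of $G$ gives, for $\kappa\in\Z^k$ and $j\in\Z$,
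\begin{equation}\label{eq:bargmann}
G(u+i\sigma^2j\kappa)=e^{\sigma^2j^2|\kappa|^2/2}\,e^{-ij\kappa\cdot u}\,G(u).
\end{equation}

Choose a coordinate vector $\kappa$ with $\kappa\cdot\beta_0\not\equiv0$. The entire function $m_0$ is not zero. So for each $j\ge1$ there is $u_j\in\T$ with $m_0(u_j+i\sigma^2j\kappa)\ne0$. Let $g_j(c):=e^{ij\kappa\cdot c}G(u_j-c)$, and define the following functions of $(z,p)$:
\[
\hat m_j:=\int g_j(c_w(x))\,p\,dx,\quad \hat N_j:=\int g_j(c_w(x))\,x\,p\,dx,\quad \hat b_j\cdot y:=\pair\nu{g_jy},\quad\hat h_j:=\pair\nu{g_jw}.
\]
By \eqref{eq:bargmann}, these are the values of $m,N,b,h$ at $u_j+i\sigma^2j\kappa$, up to a common nonzero constant. Thus every degenerate triple satisfies
\begin{equation}\label{eq:bilinear}
\hat b_j\cdot\hat N_j-\hat h_j\hat m_j=0 .
\end{equation}

Evaluate $(j\hat N_j,j\hat m_j,\hat b_j,\hat h_j)$ at $(z_0,p_0)$, where it is nonzero. Normalize it to a unit vector $(N_j^\circ,m_j^\circ,b_j^\circ,h_j^\circ)\in\CC^{2d+2}$, and put
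\[
\ell_j(z,p):=j^{-1}\bigl(\hat b_j\cdot N_j^\circ-\hat h_jm_j^\circ\bigr)+b_j^\circ\cdot\hat N_j-h_j^\circ\hat m_j .
\]
Since $\norm{g_j}_{C^2}\le Cj^2$, estimate \eqref{eq:test} shows that $\ell_j$ is $Cj^2$-Lipschitz in $z$ on the fixed ball, with $C$ independent of $j$. Subtract \eqref{eq:bilinear} for two degenerate triples $(z,p)$ and $(\tilde z,p+e)$. As the four factors are Lipschitz, we obtain for each fixed $j$
\begin{equation}\label{eq:ell}
\ell_j(\tilde z,p+e)-\ell_j(z,p)=o(1)\bigl(\norm{\tilde z-z}+\norm e_{C^r}\bigr).
\end{equation}

\emph{Step 3: each condition responds to the data.}
For fixed $z$, both $\Theta$ and $\ell_j$ are smooth in $p$. By \eqref{eq:test}, their derivatives in a fixed direction $e$ are continuous in $(z,p)$. Write $\Theta'e$ and $\ell_j'e$ for these derivatives at $(z_0,p_0)$.

At $z_0$, the first term of $\ell_j$ equals $\pair{\Lambda(w_0,\beta_0,p)}{g_j(N_j^\circ-m_j^\circ w_0)/(j\,m(w_0,p))}$. So for $e$ supported in $U$, formula \eqref{eq:Lambda} gives
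\begin{equation}\label{eq:response}
\ell_j'e=\int_U\exp\bigl(ij\kappa\cdot c_0(x)\bigr)A_j(x)\,e(x)\,dx+\mathcal O\bigl(\norm{m(w_0,e)}_{C^1}\bigr).
\end{equation}
The last term comes from the variation of the denominator. With $c=c_0(x)$ and $\xi=x-w_0(c)$, the amplitude is
\[
A_j(x)=G(u_j-c)\Bigl[-i\,\frac{\kappa\cdot\beta_0(c)}{m_0(c)}\;\xi\cdot\bigl(N_j^\circ-m_j^\circ w_0(c)\bigr)+b_j^\circ\cdot x-h_j^\circ\Bigr]+\mathcal O(1/j).
\]
The error is $\mathcal O(1/j)$ in every $C^l$ norm on compact subsets of $U$. Fix $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi=1$ near $w_0(\T)$. We claim that
\begin{equation}\label{eq:nonzero}
\liminf_{j\to\infty}\int\chi|A_j|^2\,dx>0 .
\end{equation}

Suppose not. Passing to a subsequence, we find a unit vector $(N^\circ,m^\circ,b^\circ,h^\circ)$ for which the square bracket vanishes near $w_0(\T)$. Let $X\subset\R^d$ be the span of all tangent vectors of $w_0$. By \eqref{eq:triple}, $b(z_0,p_0)$ takes values in $X$. Its entire extension takes values in $X+iX$, and therefore $b^\circ\in X+iX$. Setting $\xi=0$ gives $b^\circ\cdot w_0\equiv h^\circ$, so $b^\circ$ is orthogonal to $X$. Hence $b^\circ=0$ and $h^\circ=0$.

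The function $\beta_0=(Dw_0)^+b(z_0,p_0)$ is real-analytic, so $\kappa\cdot\beta_0\ne0$ on a dense set. It follows that $N^\circ-m^\circ w_0(v)$ is orthogonal to every normal vector at $w_0(v)$, for every $v$. Taking real or imaginary parts, we find a nonzero $(y,a)\in\R^d\times\R$ such that $y-aw_0(v)$ is tangent for every $v$. If $a=0$, this vector is nonzero and normal at a maximum of $y\cdot w_0$. If $a\ne0$, it is nonzero and normal at a maximum of $|y-aw_0|^2$. Both cases are contradictory, which proves \eqref{eq:nonzero}.

\emph{Step 4: oscillating perturbations.}
For large $j$, define
\[
e_j:=2\operatorname{Re}\Bigl(\exp(-ij\kappa\cdot c_0)\,\frac{\chi\overline{A_j}}{\int\chi|A_j|^2}\Bigr)\in C_c^\infty(U).
\]
By \eqref{eq:nonzero}, the amplitudes are bounded in every $C^l$. The phase $\kappa\cdot c_0$ has no critical point in $U$. Repeated integration by parts therefore shows that the integral of $e_j$ against a smooth function is $\mathcal O(j^{-3})$, uniformly over bounded sets of smooth functions.

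The variations of $m$ and $N$ in the direction $e_j$ are integrals of this kind, as are all their derivatives in $u$. The variation of $b$ is such an integral plus a term controlled by the variation of $m$. Hence $\norm{\Theta'e_j}=\mathcal O(j^{-3})$. In the same way, \eqref{eq:response} gives
\[
\ell_{aj}'e_{a'j}=\mathbf 1\{a=a'\}+\mathcal O(j^{-3}),\qquad1\le a,a'\le J .
\]
For large $j$, the space $E:=\operatorname{span}\{e_j,e_{2j},\dots,e_{Jj}\}$ thus has dimension $J$.

Take two degenerate triples $(z,p)$ and $(\tilde z,p+e)$, with $e=\sum_aq_ae_{aj}$ and $q\in\R^J$. Suppose they lie in a ball that is small enough, depending on $j$. Then \eqref{eq:ell} and the Lipschitz bounds for $\ell_j,\dots,\ell_{Jj}$ give the first inequality below, and \eqref{eq:tail} gives the second:
\[
|q|\le Cj^2\norm{\tilde z-z},\qquad\norm{\tilde z-z}\le2\norm{P(\tilde z-z)}+Cj^{-3}|q| .
\]
The constant $C$ does not depend on $j$. Fix $j$ so large that also $C^2/j\le1/2$. Then $|q|\le4Cj^2\norm{P(\tilde z-z)}$. In each translate of $E$, the densities of degenerate triples in the ball therefore form a Lipschitz image of a subset of $\R^{J-1}$. Such a set is Lebesgue null.
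\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All spaces involved are separable. Countably many of the balls from Proposition~\ref{prop:nondeg} cover the nondegenerate pairs, and countably many of those from Proposition~\ref{prop:deg} cover the degenerate triples. Hence $\bigcup_K\mathcal N_K$ is shy.

Let $p_i\in\mathcal N_K$ converge to $p\in\mathcal P$, and let $w_i$ be corresponding $K$-organized stationary states. Since $w_i=B(w_i,p_i)$, they are bounded in $H^{s+1}$. A subsequence converges in $H$ to a $K$-organized map, which is stationary for $p$ by continuity of $F$. So $\mathcal N_K$ is closed in $\mathcal P$. Being shy, it has empty interior and is nowhere dense. The union over integer $K$ is meagre.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{lemma}[Uniform drift]\label{lem:drift}
Let $p\in\mathcal P\setminus\mathcal N_K$. There is $\eta\in(0,\sigma)$ with the following property. Let $n\ge1/\eta$, let $d_1(\mu,\mu_p)\le\eta$, and let $w$ be a $K$-organized configuration. Then there are $u\in\T_n$ and a unit vector $y$ such that
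\[
y\cdot F_n(\tilde w,\mu)(u)\ge\eta
\]
for every configuration $\tilde w$ with $\max|\tilde w-w|\le\eta$, every width within $\eta$ of $\sigma$, and every tie-breaking rule.
\end{lemma}

\begin{proof}
Normalize $\int p=1$. Suppose the statement fails along $\eta_j\to0$, with data $(n_j,\mu_j,w^j)$. After passing to a subsequence, the graphs of $w^j$ converge in the Hausdorff distance to a compact set $\Gamma\subset\T\times\Omega$. This set projects onto $\T$ and satisfies
\begin{equation}\label{eq:graph}
\dist(u,u')\le K|a-a'|\qquad\text{for all }(u,a),(u',a')\in\Gamma .
\end{equation}
Almost every $x$ has a unique nearest point $a$ in the projection of $\Gamma$ to $\Omega$. By \eqref{eq:graph}, there is a unique $c(x)$ with $(c(x),a)\in\Gamma$. Define $m$ and $N$ by \eqref{eq:mN}, using $c$ and $\mu_p$.

Let $\tilde w^j$ be any configurations within $\eta_j$ of $w^j$, with any admissible widths and tie-breaking rules. Their graphs also converge to $\Gamma$. If $x$ is as above and $x_j\to x$, then the winner of $x_j$ under $\tilde w^j$ converges to $c(x)$. By Skorokhod's representation of $\mu_j\to\mu_p$ and dominated convergence, the functions in \eqref{eq:mN} for $(\tilde w^j,\mu_j)$ converge to $m$ and $N$, uniformly on $\T$.

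Suppose that $N(u)-m(u)a\ne0$ for some $(u,a)\in\Gamma$. Let $y$ be the direction of this vector, and choose $u_j\in\T_{n_j}$ with $(u_j,w^j(u_j))\to(u,a)$. The failure of the statement provides $\tilde w^j$ with $y\cdot F_{n_j}(\tilde w^j,\mu_j)(u_j)<\eta_j$. In the limit, $|N(u)-m(u)a|\le0$, a contradiction.

Hence $\Gamma$ is the graph of the smooth map $N/m$. This map is $K$-organized by \eqref{eq:graph}. Its winner is $c$, so it is stationary for $p$. This contradicts $p\notin\mathcal N_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By convexity, all iterates take values in $\Omega$. For the online algorithm, write
\[
w_t=w_0+\sum_{i<t}\gamma_iF_n(w_i,\mu)+M_t .
\]
The martingale $M_t$ has increments of size $\mathcal O(\gamma_i)$, and $\sum_i\gamma_i^2/\tau_{i+1}^2\le\sum_i\gamma_i/\tau_{i+1}^2<\infty$. By martingale convergence and Kronecker's lemma, $M_t/\tau_t\to0$ almost surely.

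On this event, suppose that \eqref{eq:nolimit} fails for some $w$, and take $u$ and $y$ from Lemma~\ref{lem:drift}. Then $\liminf_t y\cdot w_t(u)/\tau_t\ge\eta$, which contradicts boundedness.

For the batch algorithm, $w_{t+1}-w_t=F_n/m_n$ with $0<m_n\le1$. If \eqref{eq:nolimit} failed, $y\cdot w_t(u)$ would eventually increase by at least $\eta$ at every step. This again contradicts boundedness.
\end{proof}

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}

The algorithm commutes with similarities of $\R^d$. So we may assume that the interior of $\Omega$ contains the torus
\[
x(\theta):=(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_k,\sin\theta_k,0,\dots,0),\qquad\theta\in\T .
\]
Let $\mu_*$ be its uniform measure, and let $F_*$ and $B_*$ be the continuum mean field and batch map for $\mu_*$. Put $\rho:=e^{-\sigma^2/2}$ and $w_*(u):=\rho\,x(u)$. Below, $d\theta$ is normalized Haar measure and $\bar G:=G/\int G\,d\theta$. The Fourier coefficients of $\bar G$ are $\rho^{|\kappa|^2}$.

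The function $|x(\theta)-w_*(\cdot)|^2$ has a unique, nondegenerate minimum at $\theta$. Hence $B_*(w_*)=\bar G*x=w_*$. By the implicit function theorem, $F_*$ and $B_*$ are $C^1$ near the manifold $\mathcal S\subset H$ of translates of $w_*$.

\begin{lemma}\label{lem:spectrum}
For $\sigma<\sigma_0(k)$, the operators $\exp(\tau DF_*(w_*))$ converge in norm, as $\tau\to\infty$, to a projection onto the tangent space of $\mathcal S$ at $w_*$.
\end{lemma}

\begin{proof}
Differentiate the condition $(x-w(c))\cdot\partial_lw(c)=0$. A perturbation $\phi$ of $w_*$ moves the winner of $x(\theta)$ by $\psi(\theta)$, where
\[
\rho\,\psi_l=-\phi\cdot\partial_lx+(1-\rho)\,\partial_l(\phi\cdot x),\qquad 1\le l\le k.
\]
A displacement $\psi$ of the winners changes $B_*$ by
\[
\phi^+(u)=-\int\psi(\theta)\cdot\nabla\bar G(u-\theta)\,\bigl(x(\theta)-w_*(u)\bigr)\,d\theta .
\]
So $DB_*(w_*)$ is the compact composition $\phi\mapsto\psi\mapsto\phi^+$. Its nonzero eigenvalues, with algebraic multiplicities, are those of the composition in the opposite order.

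Take $\psi=ye^{i\kappa\cdot\theta}$ with $y\in\CC^k$ and $\kappa\in\Z^k$. Put
\[
S:=(\sinh\sigma^2\kappa_l)_l,\qquad\Sigma:=\operatorname{diag}(\cosh\sigma^2\kappa_l),\qquad\omega:=\operatorname{tr}\Sigma-k.
\]
Integration by parts gives
\[
(\phi^+\cdot\partial_lx)_l=\rho^{|\kappa|^2+1}\bigl[(\kappa\cdot y)S-\Sigma y\bigr]e^{i\kappa\cdot u},\qquad
\phi^+\cdot x=i\rho^{|\kappa|^2+1}\bigl[S\cdot y-\omega\,\kappa\cdot y\bigr]e^{i\kappa\cdot u}.
\]
The opposite composition is therefore the Fourier multiplier
\[
M_\kappa=\rho^{|\kappa|^2}\Bigl[\Sigma-S\kappa^\top-(1-\rho)\kappa S^\top+(1-\rho)\omega\,\kappa\kappa^\top\Bigr].
\]
We have $M_0=I$. Let $\kappa\ne0$ and $q:=\sigma^2|\kappa|^2$.

If $\sigma^2|\kappa|\le1$, the bracket equals $I-(2-\rho)\sigma^2\kappa\kappa^\top+\mathcal O(\sigma^2(q+q^2))$, with a constant depending only on $k$. The real parts of the eigenvalues of $M_\kappa$ are then at most $e^{-q/2}(1+C\sigma^2(q+q^2))$. This is less than $1$ for small $\sigma$, since $e^{q/2}\ge1+q/2+q^2/8$.

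If $\sigma^2|\kappa|>1$ and $\sigma$ is small, then $\norm{M_\kappa}\le C|\kappa|^2e^{1-|\kappa|/2}<1$, because $|\kappa|>\sigma^{-2}$.

Thus $1$ is an eigenvalue of $DB_*(w_*)$ of algebraic multiplicity $k$, with the $k$ eigenvectors $\partial_lw_*$. By compactness, the real parts of the rest of the spectrum are bounded by a number less than $1$. Since $DF_*(w_*)$ is a positive multiple of $DB_*(w_*)-I$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $\mathcal D$ be a small neighborhood of $\mathcal S$, on which $F_*$ is Lipschitz and the distortion is at most some $K$. For $w\in\mathcal D$ and $x$ in the support of $\mu_*$, nondegeneracy of the minimum gives
\[
\dist(v,c_w(x))^2\le C\bigl(|x-w(v)|^2-|x-w(c_w(x))|^2\bigr),\qquad v\in\T .
\]
Let $x'\in\Omega$, $v:=c^n_w(x')$ and $\epsilon:=\dist(v,c_w(x))$. Let $v'\in\T_n$ be a unit nearest to $c_w(x)$. Since $v$ is the winner for $x'$,
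\[
|x-w(v)|^2-|x-w(v')|^2\le2(x'-x)\cdot(w(v)-w(v')).
\]
Also $|x-w(v')|^2-|x-w(c_w(x))|^2\le C/n^2$. Hence $\epsilon^2\le C/n^2+C|x-x'|(\epsilon+1/n)$, and so $\epsilon\le C(|x-x'|+1/n)$. Integrating over an optimal coupling of $\mu_*$ and $\mu$ yields
\begin{equation}\label{eq:field}
\norm{F_n(w,\mu)-F_*(w)}\le C\bigl(d_1(\mu,\mu_*)+1/n\bigr),\qquad w\in\mathcal D .
\end{equation}

On bounded time intervals, the flow of $F_*$ sends $w_*+\phi$ to $w_*+\exp(\tau DF_*(w_*))\phi+o(\norm\phi)$. It also commutes with translations. By Lemma~\ref{lem:spectrum}, we can fix a large $\bar\tau$ and then a small $\varrho$ with the following property. Every trajectory starting in $\mathcal V:=\{w:\inf_{w'\in\mathcal S}\norm{w-w'}<\varrho\}$ has its $\varrho$-neighborhood in $\mathcal D$ during $[0,\bar\tau+1]$, and is within $\varrho/2$ of $\mathcal S$ during $[\bar\tau,\bar\tau+1]$.

Apply Lemma~\ref{lem:gronwall} with $\Phi=F_*$, horizon $\bar\tau+1$ and $w(0)=w_{t_0}$. By \eqref{eq:field}, there are $a,\delta_0>0$ and $n_0$ such that its error bound is below $\varrho/2$ whenever $d_1(\mu,\mu_*)<\delta_0$ and $n\ge n_0$. Work on the event of that lemma. If $w_{t_0}\in\mathcal V$, the iterates stay in $\mathcal D$ and are again in $\mathcal V$ at the first $t$ with $\tau_t-\tau_{t_0}\ge\bar\tau$. By induction they stay in $\mathcal D$ forever.

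The set $\mathcal U:=\{p\in\mathcal P:d_1(\mu_p,\mu_*)<\delta_0\}$ is open and nonempty, which proves the first assertion. A limit of $K$-organized configurations is $K$-organized, so the second assertion follows from Theorems~\ref{thm:main} and~\ref{thm:finite}.
\end{proof}

\end{document}
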